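\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Km}{\mathrm{Km}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\hD}{\widehat{D}}
\newcommand{\hF}{\widehat{F}}
\newcommand{\hnu}{\widehat{\nu}}

\title{Exact Randomness Thresholds for Central Limit Theorems\\ of Individual Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vuerinckx and Moreau cut a binary sequence into blocks of lengths $1,2,3,\ldots$ and showed that, for Martin-L\"of and Schnorr random sequences, the empirical distribution function and moments of the normalized block sums tend to those of the normal law. We determine how much randomness this requires. Let $\sigma$ be computable, nondecreasing and unbounded. The distribution functions converge for every sequence with randomness deficiency at most $\sigma(N)+O(1)$ if and only if $\sigma(N)=o(\sqrt N)$. The $m$-th moments do so if and only if $\sigma(N)=o(N^{1/\max(m,2)})$. For the almost sure central limit theorem the thresholds are $o(\ln N)$ and $o((\ln N)^{2/\max(m,2)})$. These are cases of one criterion, valid for every computable weighted scheme of growing blocks whose overlap obeys an iterated-logarithm bound: the limit theorem tolerates deficiency $\sigma$ exactly when the samples are insensitive to all deterministic drifts whose sums of squares are bounded by $\sigma$. Deficiency may be measured by monotone complexity or by computable martingales, so the results contain the Schnorr random case.
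\end{abstract}

\section{Introduction}

In probability theory, a law such as the strong law of large numbers (SLLN) holds for almost every sequence of coin tosses. Algorithmic randomness identifies individual sequences that obey the law. It also measures how far a sequence is from being random, through the \textit{deficiency}: the amount by which the first $N$ digits can be compressed. For each law, one can therefore ask how fast the deficiency may grow before the law fails.

This question goes back to Schnorr \cite{Schnorr} and Vovk \cite{Vovk87}. The SLLN tolerates deficiency $o(N)$, the law of the iterated logarithm tolerates deficiency $o(\ln\ln N)$, and both rates are tight. V'yugin \cite{Vyugin} calls such a rate a \textit{degree of stability}. He shows that a law established by Schnorr tests tolerates some unbounded deficiency, but this general argument does not identify the best rate. In a different direction, Tadaki \cite{Tadaki} studies the speed of convergence in the SLLN for Schnorr random sequences.

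The central limit theorem (CLT) concerns distributions, so it must first be turned into a statement about one sequence. Vuerinckx and Moreau \cite{VM} do this by treating the normalized sums over consecutive blocks of lengths $1,2,3,\ldots$ as samples. Their main theorem says that for a Martin-L\"of random (MLR) sequence, and even for a Schnorr random one, the empirical distribution function and all empirical moments converge to those of the normal law. They also prove the almost sure central limit theorem (ASCLT) of Brosamler \cite{Brosamler} and Schatte \cite{Schatte} for these sequences. They leave open whether the blocks may overlap, and which functions of the digits may be summed.

We replace their randomness hypothesis by a necessary and sufficient bound on the deficiency. Theorem \ref{main} treats computable weighted schemes of blocks whose sizes tend to infinity, under an overlap condition that disjoint blocks with equal weights always satisfy. For a computable, nondecreasing and unbounded $\sigma$, it reduces stability under deficiency $\sigma$ to a property of one explicit matrix. For the scheme of \cite{VM} the threshold is $o(\sqrt N)$ for the distribution function and $o(N^{1/\max(m,2)})$ for the $m$-th moment. Hence the full conclusion of their theorem tolerates exactly the bounds $\sigma(N)=N^{o(1)}$. At the critical growth rate we also find the exact worst-case error of every moment other than the second. The criterion answers both questions of \cite{VM}: every normalized computable function of a fixed number of digits may be summed, and each digit may occur in as many as $k/(\ln k)^{\epsilon}$ of the first $k$ blocks.

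Several ideas in the proof come from elsewhere. We pass from an exceptional set to a measure on it by Frostman's lemma, in its max-flow min-cut form \cite{MP}; Reimann \cite{Reimann} proved an effective version of that lemma. We compare this measure with the fair coin by Marton's step-by-step coupling \cite{Marton}. The link between a gambler's capital and accumulated relative entropy is familiar from Vovk \cite{Vovk09}. The scales $\sqrt N$ and $\ln N$ for distribution functions are those suggested by Sanov's theorem and by the large deviation principle for the ASCLT \cite{MS,Heck}. To our knowledge, the criterion and the resulting thresholds for individual sequences are new.

Section \ref{sec:clt} proves the criterion and applies it to block schemes. Section \ref{sec:asclt} applies it to the ASCLT.

\section{Preliminaries}

Background on complexity and randomness can be found in \cite{DH,LV}.

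\medskip
\textbf{Notation and measure theory}
We write $\omega_{1:N}$ for the first $N$ digits of $\omega\in 2^{\N}$, $|x|$ for the length of a binary string $x$, and $\Omega_x$ for its cylinder. For a measure $Q$ we abbreviate $Q(\Omega_x)$ to $Q(x)$. The fair-coin measure is $\mu$. The standard normal law is $\gamma$, with distribution function $\Phi$ and moments $\nu_m$, and $G$ is a random variable with this law.

For laws on $\R$ and an integer $m\geq1$, the Wasserstein distance $d_m$ is the minimum of $(\E|U-V|^m)^{1/m}$ over all couplings $(U,V)$. It is attained by the quantile coupling. We define $d_0$ as the minimum of $\E\min(|U-V|,1)$. Convergence in $d_0$ is weak convergence. For $m\geq 1$, convergence in $d_m$ is weak convergence together with convergence of the $m$-th absolute moments, and it implies convergence of the $m$-th moments \cite[Thm 6.9]{Villani}. Weak convergence to $\gamma$ is equivalent to uniform convergence of the distribution functions.

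Relative entropy is written $\KL(q\|u)=\sum_a q(a)\ln(q(a)/u(a))$. We use Pinsker's inequality $\|q-u\|_1^2\leq 2\KL(q\|u)$ and the Efron--Stein and Azuma--Hoeffding inequalities \cite{BLM}. The last of these shows that a sum of $n$ martingale differences, each bounded by $C/\sqrt n$, has $s$-th absolute moment bounded in terms of $s$ and $C$ alone. We also need the Dubins--Savage inequality \cite{DS}: if $(Y_n)$ is a square-integrable martingale with $Y_0=0$, and $V_n$ is the sum of the conditional variances of its first $n$ increments, then
\begin{equation}\label{DS}
P(Y_n\geq \alpha V_n+t\text{ for some }n)\leq \frac1{1+\alpha t}\qquad(\alpha,t>0).
\end{equation}

\medskip
\textbf{Computability theory}
An \textit{order} is a nondecreasing unbounded function $\sigma:\{0,1,\ldots\}\to[0,\infty)$. A real-valued function is computable if an algorithm approximates its values to any requested precision. A \textit{computable martingale} is a computable function $M\geq 0$ on strings with $2M(x)=M(x0)+M(x1)$. Monotone complexity is denoted by $\Km$. For a computable probability measure $P$ we have $\Km(x)\leq-\log_2P(x)+O(1)$. For an arbitrary probability measure $Q$,
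\begin{equation}\label{barron}
\Km(\omega_{1:N})\geq-\log_2Q(\omega_{1:N})-O(1)\qquad\text{for $Q$-almost every }\omega .
\end{equation}
This is Barron's well-known observation. It holds because $2^{-\Km}$ sums to at most $1$ on every prefix-free set, so the minimal strings with $Q(x)<2^{-\Km(x)-t}$ have total $Q$-measure at most $2^{-t}$.

\medskip
\textbf{Algorithmic randomness}
Let $\sigma$ be an order. We call $\omega$ \textit{$\sigma$-complex} if
\[ (N-\Km(\omega_{1:N}))\ln2\leq\sigma(N)+O(1), \]
and \textit{$\sigma$-random} if $\ln M(\omega_{1:N})\leq\sigma(N)+O(1)$ for every computable martingale $M$. A nonzero computable martingale is a multiple of $P(x)/\mu(x)$ for a computable probability measure $P$. Hence every $\sigma$-complex sequence is $\sigma$-random.

A sequence is MLR exactly when $N-\Km(\omega_{1:N})$ is bounded above. By Schnorr's martingale characterization \cite{Schnorr,DH}, it is Schnorr random exactly when it is $\sigma$-random for every computable order $\sigma$. We prove positive results for $\sigma$-random sequences and give counterexamples that are $\sigma$-complex.

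\section{A central limit theorem with growing deficiency}\label{sec:clt}

\subsection{Main theorem and proof}

We first describe how samples are drawn from a sequence.

\begin{definition}
Fix $\ell\geq1$ and read $\omega$ as a sequence of \textit{letters} $a_1,a_2,\ldots$ from $\cA=\{0,1\}^\ell$. Let $u$ be the uniform law on $\cA$. A \textit{sampling scheme} consists of
\begin{itemize}[noitemsep]
\item a function $f:\cA\to\R$ with computable values, and with mean $0$ and variance $1$ under $u$;
\item a computable sequence of finite nonempty \textit{blocks} $B_i\subset\{1,2,\ldots\}$ with $|B_i|\to\infty$;
\item a computable sequence of rational weights $w_i\in(0,1]$ with $W_k=\sum_{i\leq k}w_i\to\infty$.
\end{itemize}
For a real sequence $h$, put $(Ah)_i=|B_i|^{-1/2}\sum_{j\in B_i}h_j$. The \textit{samples} are $X_i=(Ar)_i$, where $r_j=f(a_j)$.
\end{definition}

The blocks may overlap and need not be intervals. The scheme of \cite{VM} has $\ell=1$, $f(a)=2a-1$, $w_i=1$ and consecutive blocks with $|B_i|=i$. We set $b=\max|f|\geq1$ and $N_k=\max(B_1\cup\dots\cup B_k)$. Let
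\[ \hD_k=\frac1{W_k}\sum_{i\leq k}w_i\delta_{X_i}, \]
with distribution function $\hF_k$ and $m$-th moment $\hnu_{k,m}$. The properties under study are
\[ (\mathrm P_0)\quad \sup_t|\hF_k(t)-\Phi(t)|\to0,\qquad\qquad (\mathrm P_m)\quad \hnu_{k,m}\to\nu_m\quad(m\geq1). \]
Throughout, $m\geq 0$ is an integer and $p=\max(m,2)$.

We measure a change $y$ in the samples by
\[ \|y\|_{k,0}=\frac1{W_k}\sum_{i\leq k}w_i\min(|y_i|,1),\qquad \|y\|_{k,m}=\Big(\frac1{W_k}\sum_{i\leq k}w_i|y_i|^m\Big)^{1/m}\quad(m\geq1). \]
These quantities are subadditive, monotone in $|y|$ and nondecreasing in $m$. They satisfy $\|cy\|_{k,m}\leq c\|y\|_{k,m}$ for $c\geq1$. For $m\geq1$ let $L_{k,m}=\sup\{\|Ah\|_{k,m}:\sum_jh_j^2\leq1\}$, and put $L_{k,0}=L_{k,1}$. Our \textit{overlap condition} is
\[ (\mathrm O_m)\qquad L_{k,m}^2\ln\ln W_k\to0 . \]
The number $L_{k,1}^2$ equals the variance of $\hnu_{k,1}$ under $\mu$, which is the weighted average correlation of the samples. Since $(Ah)_i^2\leq\sum_{j\in B_i}h_j^2$, we have
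\begin{equation}\label{Lbound}
L_{k,m}\leq L_{k,2}^{2/p},\qquad\text{and}\qquad L_{k,2}^2\leq R_k/k\quad\text{if all }w_i=1,
\end{equation}
where $R_k$ is the largest number of the blocks $B_1,\ldots,B_k$ that contain a common index.

A simple way to create deficiency is to bias the letters, so that $r_j$ has mean $h_j$. This \textit{drift} moves the means of the samples by $Ah$. The entropy needed to give one letter the mean $x$ is
\[ I(x)=\min\Big\{\KL(q\|u):\sum_aq(a)f(a)=x\Big\}, \]
with $I(x)=\infty$ if no such law $q$ exists. The function $I$ is convex and $I(0)=0$. Moreover,
\begin{equation}\label{Ibounds}
I(x)\geq\frac{x^2}{2b^2},\qquad I(x)\leq x^2\ \text{ if }|x|\leq \frac1b,\qquad I(x)\leq \ell b^2x^2\ \text{ if }I(x)<\infty .
\end{equation}
The first bound follows from Pinsker's inequality, the second from the choice $q=(1+xf)u$, and the third from the second and $\KL(q\|u)\leq\ell\ln2$.

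Given an order $\sigma$, call $h$ \textit{admissible} if $\sum_{j\leq N}I(h_j)\leq\sigma(\ell N)$ for all $N$. Define
\[ \Lambda_{k,m}=\sup_{h\text{ admissible}}\|Ah\|_{k,m},\qquad \Lambda_m=\limsup_{k}\Lambda_{k,m}. \]
We also use the simpler class of drifts
\[ \cG_\sigma=\Big\{g\in[0,1]^{\N}:\ \sum_{j\leq N}g_j^2\leq\sigma(\ell N)\text{ for all }N\Big\}. \]
By \eqref{Ibounds}, $g/b$ is admissible when $g\in\cG_\sigma$, and $|h|/(2b)\in\cG_\sigma$ when $h$ is admissible.

The main theorem rests on the next three statements, whose proofs are deferred to the end of this subsection. Proposition \ref{upper} is the central one. It says that no form of deficiency moves the empirical law further than a deterministic drift can move the samples.

\begin{lemma}\label{glue}
For every order $\sigma$ and every $m$, some admissible $h$ satisfies $\limsup_k\|Ah\|_{k,m}=\Lambda_m$.
\end{lemma}

\begin{proposition}\label{upper}
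Let $\sigma$ be a computable order and assume $(\mathrm O_m)$. If $m=0$, assume also that $\Lambda_0=0$. Then every $\sigma$-random sequence satisfies
\[ \limsup_k d_m(\hD_k,\gamma)\leq\Lambda_m . \]
\end{proposition}

\begin{proposition}\label{lower}
Let $\sigma$ be any order, and let $h\geq0$ be admissible.
\begin{enumerate}[noitemsep]
\item If $\limsup_k\|Ah\|_{k,0}>0$, then some $\sigma$-complex sequence violates $(\mathrm P_0)$.
\item If $m\geq1$ and $0<\delta<\limsup_k\|Ah\|_{k,m}$, then some $\sigma$-complex sequence satisfies $\limsup_k(\hnu_{k,m}-\nu_m)>\delta^m$.
\end{enumerate}
\end{proposition}

Together they give the criterion.

\begin{theorem}\label{main}
Consider a sampling scheme satisfying $(\mathrm O_m)$, and let $\sigma$ be a computable order. The following are equivalent.
\begin{enumerate}[label=(\alph*),noitemsep]
\item Every $\sigma$-random sequence satisfies $(\mathrm P_m)$.
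\item Every $\sigma$-complex sequence satisfies $(\mathrm P_m)$.
\item $\|Ag\|_{k,m}\to0$ for every $g\in\cG_\sigma$.
\item $\sup_{g\in\cG_\sigma}\|Ag\|_{k,m}\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (a) implies (b). If (c) fails for $g$, then Proposition \ref{lower} applied to $g/b$ shows that (b) fails. Next assume (c). Every admissible $h$ has $|h|/(2b)\in\cG_\sigma$, so $\|Ah\|_{k,m}\to0$. Lemma \ref{glue} then gives $\Lambda_m=0$. Hence (a) follows from Proposition \ref{upper}, and (d) follows from $\sup_{g\in\cG_\sigma}\|Ag\|_{k,m}\leq b\Lambda_{k,m}$. Finally, (d) implies (c).
\end{proof}

When these conditions hold, we say that $(\mathrm P_m)$ is \textit{$\sigma$-stable}. When they fail, the same propositions measure the size of the failure.

\begin{theorem}\label{error}
Let $m\geq1$, assume $(\mathrm O_m)$, and let $\sigma$ be a computable order. Suppose that $f$ and $-f$ have the same distribution under $u$, and that either $m=1$ or $\Lambda_0=0$. Then
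\[ \sup_\omega\ \limsup_k|\hnu_{k,m}-\nu_m|=\Lambda_m^m, \]
whether the supremum is taken over the $\sigma$-random or over the $\sigma$-complex sequences.
\end{theorem}

\begin{proof}
The function $I$ is even, so the drift $h$ in Lemma \ref{glue} can be replaced by $|h|$. Proposition \ref{lower} then gives the lower bound.

For the upper bound, let $\omega$ be $\sigma$-random and $\Lambda_m<\infty$. If $m=1$, use $|\hnu_{k,1}|\leq d_1(\hD_k,\gamma)$ and Proposition \ref{upper}. If $m\geq2$, let $(G+\Delta_k,G)$ be the quantile coupling of $\hD_k$ and $\gamma$. Proposition \ref{upper} gives $\limsup_k\E|\Delta_k|^m\leq\Lambda_m^m$. As $(\mathrm O_m)$ implies $(\mathrm O_0)$, it also gives weak convergence, so $\Delta_k\to0$ almost surely. Thus $\Delta_k\to0$ in $L^s$ for all $s<m$. By H\"older's inequality the mixed terms in $\E(G+\Delta_k)^m$ tend to $0$. Therefore $\hnu_{k,m}-\nu_m=\E\Delta_k^m+o(1)$.
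\end{proof}

It remains to prove the three deferred statements.

\begin{proof}[Proof of Lemma \ref{glue}]
We may assume $\Lambda_m>0$. Choose positive numbers $\lambda_n<\Lambda_m$ increasing to $\Lambda_m$, and put $J_0=k_0=0$. Suppose that $h$ has been defined admissibly on $[1,J_{n-1}]$. Choose $J>J_{n-1}$ with $\sigma(\ell J)\geq n\sigma(\ell J_{n-1})$.

If $v$ is supported on $[1,J]$ and $|v_j|\leq2b$, then $|(Av)_i|\leq2bJ|B_i|^{-1/2}$. So $\|Av\|_{k,m}\to0$ uniformly in such $v$. Choose $k_n>k_{n-1}$ such that $\|Av\|_{k_n,m}<1/n$ for all these $v$, and such that some admissible $g$ has $\|Ag\|_{k_n,m}>\lambda_n$. Put $J_n=\max(N_{k_n},J+1)$. Set $h=0$ on $(J_{n-1},J]$ and $h=(1-1/n)g$ on $(J,J_n]$.

For $J<N\leq J_n$, convexity gives
\[ \sum_{j\leq N}I(h_j)\leq\sigma(\ell J_{n-1})+(1-1/n)\sigma(\ell N)\leq\sigma(\ell N), \]
so admissibility is preserved. Admissible drifts have entries in $[-b,b]$. Hence $\|Ah\|_{k_n,m}\geq(1-1/n)\lambda_n-1/n$, which tends to $\Lambda_m$.
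\end{proof}

For the two propositions we need some further lemmas. We identify a word over $\cA$ with the corresponding binary string $x$, and give it the \textit{cost}
\[ \rho(x)=2^{-|x|}e^{\sigma(|x|)} . \]
A \textit{cover} of $E\subset\cA^n$ is a set of words of at most $n$ letters that contains a prefix of every member of $E$. Let $\rho^*(E)$ be the least total cost of a cover. The following is the finite form of Frostman's lemma.

\begin{lemma}\label{frostman}
If $E\subset\cA^n$ is nonempty, there is a probability measure $Q$ on $E$ with $Q(x)\leq\rho(x)/\rho^*(E)$ for all words $x$ of at most $n$ letters.
\end{lemma}

\begin{proof}
On $\cA^n$ put $V=\rho\mathbf 1_E$. For shorter words put $V(x)=\min(\rho(x),\sum_aV(xa))$. The value of $V$ at the empty word is $\rho^*(E)$. Give that word mass $1$, and divide the mass of each word $x$ among its children in proportion to $V(xa)$. By induction, $Q(x)\leq V(x)/\rho^*(E)$.
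\end{proof}

For a probability measure $Q$ on $\cA^n$ or $\cA^{\N}$, let $q_j$ be the conditional law of $a_j$ given the earlier letters. Put
\[ K_j=\KL(q_j\|u),\qquad Z_N=\ln\big(2^{\ell N}Q(a_1\ldots a_N)\big). \]

\begin{lemma}\label{path}
There is a constant $C$, depending only on $\ell$, such that for all $\theta,t>0$,
\[ Q\Big(\Big|Z_N-\sum_{j\leq N}K_j\Big|\geq\theta\sum_{j\leq N}K_j+t\text{ for some }N\Big)\leq\frac{2C}{\theta t}. \]
\end{lemma}

\begin{proof}
Let $y=q_j/u$, which takes values in $[0,2^\ell]$. The increment $Z_j-Z_{j-1}=\ln y(a_j)$ has conditional mean $K_j=\E_u(y\ln y-y+1)$ and conditional second moment $\E_u(y\ln^2y)$. The ratio $y\ln^2y/(y\ln y-y+1)$ extends continuously to $[0,2^\ell]$, so it is bounded by some $C$. The conditional variance is thus at most $CK_j$. Apply \eqref{DS} with $\alpha=\theta/C$ to $\pm(Z_N-\sum_{j\leq N}K_j)$.
\end{proof}

\begin{lemma}\label{fair}
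If $L_{k,1}\to0$, then $d_m(\hD_k,\gamma)\to0$ in $\mu$-probability for every $m$.
\end{lemma}

\begin{proof}
Let $\kappa_j=W_k^{-1}\sum_{i\leq k,\,B_i\ni j}w_i|B_i|^{-1/2}$. Since $\sum_j\kappa_j^2=\|A\kappa\|_{k,1}$, we have $\sum_j\kappa_j^2\leq L_{k,1}^2$. If $\phi$ is bounded and $1$-Lipschitz, changing the letter $a_j$ changes $\int\phi\,d\hD_k$ by at most $2b\kappa_j$. By the Efron--Stein inequality, this integral has variance at most $2b^2L_{k,1}^2$. Its mean tends to $\int\phi\,d\gamma$ by the classical CLT. So it converges in probability to $\int\phi\,d\gamma$.

Since $\sup_i\E|X_i|^{2m}<\infty$, truncation extends this to $\phi(x)=|x|^m$. Now take a countable family of bounded Lipschitz functions that determines weak convergence, together with $|x|^m$. Every subsequence has a further subsequence along which all these integrals converge almost surely, and along it $d_m(\hD_k,\gamma)\to0$ almost surely.
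\end{proof}

The next lemma is the main estimate. We write $t_k=4\ln\ln W_k$ for large $k$.

\begin{lemma}\label{core}
Assume $(\mathrm O_m)$ and $\Lambda_m<\lambda<\infty$. If $m=0$, assume also that $\Lambda_0=0$. For $k$ in an infinite set, let $Q_k$ be a probability measure on $\cA^{N_k}$ with $Q_k(x)\leq e^{t_k}\rho(x)$ for all words $x$ of at most $N_k$ letters. Then $Q_k(d_m(\hD_k,\gamma)>\lambda)\to0$.
\end{lemma}

\begin{proof}
Use the notation of Lemma \ref{path} for $Q=Q_k$. Let $h_j$ be the mean of $f$ under $q_j$, and let $\tau_j=\frac12\|q_j-u\|_1\in[0,1]$. These quantities are random, but are determined by the letters before $a_j$. By the definition of $I$, by \eqref{Ibounds} and by Pinsker's inequality,
\begin{equation}\label{htau}
I(h_j)\leq K_j,\qquad I(\tau_j/b)\leq K_j .
\end{equation}

Generate pairs $(a_j,a_j')$ successively. Given all earlier pairs, draw the next one from a maximal coupling of $q_j$ and $u$, so that $a_j\neq a_j'$ with conditional probability $\tau_j$. Then $(a_j)$ has law $Q_k$, and the $a_j'$ are independent and uniform. We use primes for quantities computed from $(a_j')$. The variables $\zeta_j=r_j-r_j'-h_j$ are martingale differences. They satisfy $|\zeta_j|\leq3b$ and $\E\zeta_j^2\leq4b^2\E\tau_j$. Since $X=X'+Ah+A\zeta$,
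\begin{equation}\label{three}
d_m(\hD_k,\gamma)\leq d_m(\hD_k',\gamma)+\|Ah\|_{k,m}+\|A\zeta\|_{k,m}.
\end{equation}
The first term tends to $0$ in probability by Lemma \ref{fair}.

\smallskip
\textit{The drift term.} Fix $\theta\in(0,1/2]$ with $\Lambda_m/(1-\theta)<\lambda$. By hypothesis, $Z_N\leq\sigma(\ell N)+t_k$. By Lemma \ref{path} with $t=t_k$, the event $\Gamma_k$ that
\[ (1-\theta)\sum_{j\leq N}K_j\leq\sigma(\ell N)+2t_k\qquad\text{for all }N\leq N_k \]
has probability tending to $1$. Fix an outcome in $\Gamma_k$. Let $J\leq N_k$ be the first index with $(1-\theta)\sum_{j\leq J}K_j\geq2t_k$, or put $J=N_k$ if there is none. As $K_j\leq\ell$, we have
\[ \sum_{j\leq J}K_j\leq4t_k+\ell,\qquad (1-\theta)\sum_{J<j\leq N}K_j\leq\sigma(\ell N)\quad(J<N\leq N_k). \]
Let $v$ be any vector on $[1,N_k]$ with $I(v_j)\leq K_j$ for all $j$. By convexity, $(1-\theta)v\mathbf 1_{(J,N_k]}$ is admissible. By \eqref{Ibounds}, $\sum_{j\leq J}v_j^2\leq2b^2(4t_k+\ell)$. Therefore
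\begin{equation}\label{driftbound}
\|Av\|_{k,m}\leq\frac{\Lambda_{k,m}}{1-\theta}+bL_{k,m}\sqrt{8t_k+2\ell}\leq\frac{\Lambda_m}{1-\theta}+o(1),
\end{equation}
where the $o(1)$ is deterministic and we used $(\mathrm O_m)$. By \eqref{htau}, this bound holds on $\Gamma_k$ for both $v=h$ and $v=\tau/b$.

\smallskip
\textit{The noise term.} Put $\bar\tau_i=|B_i|^{-1/2}(A\tau)_i\in[0,1]$ and $T_k=\|\bar\tau\|_{k,1}$. Orthogonality of the $\zeta_j$ gives $\E\|A\zeta\|_{k,2}^2\leq4b^2\E T_k$. We claim that $T_k\to0$ uniformly on $\Gamma_k$.

If $m=0$, then $T_k\leq\|A\tau\|_{k,0}$, which tends to $0$ by \eqref{driftbound} because $\Lambda_0=0$. If $m\geq1$, then for every $i_0$,
\[ T_k\leq\frac{W_{i_0}}{W_k}+\|A\tau\|_{k,m}\sup_{i>i_0}|B_i|^{-1/2}. \]
Here $\|A\tau\|_{k,m}$ is bounded by \eqref{driftbound}. Letting $k\to\infty$ and then $i_0\to\infty$ proves the claim.

Since $T_k\leq1$, it follows that $\E\|A\zeta\|_{k,2}^2\to0$. All moments of $(A\zeta)_i$ are bounded uniformly in $i$ and $k$, by the Azuma--Hoeffding inequality. For every integer $s\geq1$, the Cauchy--Schwarz inequality now gives
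\[ \E\|A\zeta\|_{k,s}^s\leq\big(\E\|A\zeta\|_{k,2}^2\big)^{1/2}\max_{i\leq k}\big(\E|(A\zeta)_i|^{2s-2}\big)^{1/2}\to0 . \]
So the last term of \eqref{three} tends to $0$ in probability. With \eqref{driftbound}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{upper}]
We may assume $\Lambda_m<\infty$. Fix rationals $\Lambda_m<\lambda<\lambda'$. Since $w_i\leq1$, we can compute indices $k_n$ with $e^{\sqrt n}<W_{k_n}<e^{\sqrt n}+2$. These indices are eventually increasing, and
\[ W_{k_n}/W_{k_{n-1}}\to1,\qquad e^{t_{k_n}}\geq n^2 . \]
The distance $d_m(\hD_k,\gamma)$ is computable from $k$ and the first $N_k$ letters: approximate $\gamma$ by finitely supported laws and solve a finite linear program. Hence we can compute sets $E_n\subset\cA^{N_{k_n}}$ that contain every word with $d_m(\hD_{k_n},\gamma)\geq\lambda'$, and only words with $d_m(\hD_{k_n},\gamma)>\lambda$.

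There is an $n_0$ such that $\rho^*(E_n)<n^{-2}$ for all $n\geq n_0$. Otherwise, Lemma \ref{frostman} would give, for infinitely many $n$, a probability measure on $E_n$ with $Q(x)\leq n^2\rho(x)\leq e^{t_{k_n}}\rho(x)$. This would contradict Lemma \ref{core}.

As $\sigma$ is computable, a search finds for each $n\geq n_0$ a cover $S_n$ of $E_n$ with total cost below $n^{-2}$. Define
\[ M(y)=\sum_{n\geq n_0}\sqrt n\sum_{x\in S_n}e^{\sigma(|x|)}\,\frac{\mu(\Omega_x\cap\Omega_y)}{\mu(\Omega_y)} . \]
The $n$-th term is a martingale bounded by $2^{|y|}n^{-3/2}$, so $M$ is a computable martingale. If $\omega$ has a prefix in $E_n$, then it has a prefix $x$ with $M(x)\geq\sqrt n\,e^{\sigma(|x|)}$. For a $\sigma$-random $\omega$ this happens for only finitely many $n$. Since $\lambda'$ can be taken arbitrarily close to $\Lambda_m$,
\[ \limsup_nd_m(\hD_{k_n},\gamma)\leq\Lambda_m . \]

Finally, let $k_{n-1}<k\leq k_n$ and put $\beta_k=W_{k_n}/W_k$, so that $\beta_k\to1$. The density of $\hD_k$ with respect to $\hD_{k_n}$ is at most $\beta_k$. Reweight an optimal coupling of $\hD_{k_n}$ and $\gamma$ by this density in the first coordinate. The result couples $\hD_k$ with a probability measure $\gamma_k\leq\beta_k\gamma$, and shows that $d_m(\hD_k,\gamma_k)\leq\beta_kd_m(\hD_{k_n},\gamma)$. The densities $d\gamma_k/d\gamma$ are uniformly bounded and tend to $1$ in $L^1(\gamma)$. Hence $d_m(\gamma_k,\gamma)\to0$, and the triangle inequality finishes the proof.
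\end{proof}

\begin{proof}[Proof of Proposition \ref{lower}]
Fix $\theta\in(0,1)$, and put $g=(1-\theta)h$ and $y=Ag\geq0$. Let $q_j$ be a law under which $f$ has mean $g_j$ and for which $\KL(q_j\|u)=I(g_j)$. Let $Q$ be the product of these laws.

By convexity, $\sum_{j\leq N}K_j\leq(1-\theta)\sigma(\ell N)$. Letting $t\to\infty$ in Lemma \ref{path}, we get $Z_N\leq\sigma(\ell N)+O(1)$ almost surely. Within one letter, $2^{|x|}Q(x)$ grows by a factor of at most $2^\ell$. Thus $Q(\omega_{1:N})=O(2^{-N}e^{\sigma(N)})$ almost surely. By \eqref{barron}, $Q$-almost every sequence is $\sigma$-complex. It therefore suffices to show that each conclusion holds with positive $Q$-probability.

Write $X_i=y_i+Y_i$. Under $Q$, the variable $Y_i$ is a sum of $|B_i|$ independent centered terms, each bounded by $2b|B_i|^{-1/2}$. So each moment of $Y_i$ is bounded uniformly in $i$. Pinsker's inequality and \eqref{Ibounds} give $\|q_j-u\|_1=O(g_j)$. Hence $r_j$ has variance $1+O(g_j)$, and
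\[ \operatorname{Var}Y_i=1+O(y_i|B_i|^{-1/2}). \]
By Lindeberg's theorem, $Y_i$ tends in law to $G$ along every subsequence on which $y_i$ is bounded. It follows that
\begin{equation}\label{shifted}
\E\Phi(X_i)-\E\Phi(G+y_i)\to0,\qquad\frac{\E X_i^m-\E(G+y_i)^m}{1+y_i^m}\to0 .
\end{equation}
To see this, pass to a subsequence along which $y_i$ converges in $[0,\infty]$. If the limit is finite, use the convergence in law and the moment bounds. If it is infinite, both expectations of $\Phi$ tend to $1$, and both moments equal $(1+o(1))y_i^m$.

For part 1, there is $c>0$ such that $\E\Phi(G+z)=\Phi(z/\sqrt2)\geq\frac12+c\min(z,1)$ for $z\geq0$. So \eqref{shifted} gives $\limsup_k\E\int\Phi\,d\hD_k>\frac12=\int\Phi\,d\gamma$. By bounded convergence, $(\mathrm P_0)$ fails with positive probability.

For part 2, choose $\theta$ so small that $s_k=\|y\|_{k,m}\geq\delta'$ along a subsequence, for some $\delta'>\delta$. Along this subsequence put $U_k=(\hnu_{k,m}-\nu_m)/s_k^m$. The binomial theorem gives $\E(G+z)^m\geq\nu_m+z^m$ for $z\geq0$. So \eqref{shifted} yields $\liminf\E U_k\geq1$. The $U_k$ are bounded in $L^2(Q)$, because $|\hnu_{k,m}|\leq2^{m-1}(s_k^m+\|Y\|_{k,m}^m)$.

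Let $\eta=(\delta/\delta')^m<1$. If $\limsup U_k\leq\eta$ held almost surely, then $(U_k-\eta)^+$ would tend to $0$ in $L^1(Q)$, contradicting $\liminf\E U_k\geq1$. So $\limsup U_k>\eta$ with positive probability. On this event, $\limsup_k(\hnu_{k,m}-\nu_m)>\delta^m$.
\end{proof}

\subsection{Particular sampling schemes}

We now evaluate the criterion. All weights in the examples of this subsection equal $1$.

\medskip
\underline{Consecutive blocks}: Let the $B_i$ be consecutive intervals starting at $1$, of lengths $n(i)$. By \eqref{Lbound}, $L_{k,m}\leq k^{-1/p}$, so $(\mathrm O_m)$ holds for every $m$.

\begin{corollary}\label{consecutive}
Let $n(\cdot)$ be computable, nondecreasing and unbounded. Let $\sigma$ be a computable order and put $\sigma_k=\sigma(\ell N_k)$. For every choice of $f$, the property $(\mathrm P_m)$ is $\sigma$-stable if and only if
\[ \sigma_k\,\min(\sigma_k,n(k))^{p/2-1}=o(k). \]
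\end{corollary}

\begin{proof}
Let $\pi_k$ be the left-hand side divided by $k$. For $g\in\cG_\sigma$ we have $\sum_{i\leq k}(Ag)_i^2\leq\sigma_k$, and $(Ag)_i^2\leq\min(\sigma_k,n(k))$ for $i\leq k$. Hence $\|Ag\|_{k,m}^p\leq\pi_k$, which proves sufficiency.

For necessity, take $k$ with $\sigma_k\geq1$. Put $z=1$ if $m\leq2$ and $z=\min(\sigma_k,n(k))$ otherwise. Let $v=\min(k,\lfloor\sigma_k/z\rfloor)$. Define $g=\sqrt{z/n(i)}$ on $B_i$ for $k<i\leq k+v$, and $g=0$ elsewhere. This drift is supported beyond $N_k$ and has sum of squares $vz\leq\sigma_k$, so $g\in\cG_\sigma$. Moreover,
\[ \|Ag\|_{2k,m}^{\max(m,1)}=\frac{vz^{p/2}}{2k}\geq\min\Big(\frac12,\frac{\pi_k}4\Big). \]
So condition (d) of Theorem \ref{main} forces $\pi_k\to0$.
\end{proof}

The case $n(i)=i$ gives the sharp form of the main theorem of \cite{VM}.

\begin{theorem}\label{triangular}
Take $\ell=1$, $f(a)=2a-1$ and consecutive blocks of lengths $1,2,3,\ldots$. Let $\sigma$ be a computable order.
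\begin{enumerate}[noitemsep]
\item The distribution functions $\hF_k$ converge uniformly to $\Phi$ for every $\sigma$-random sequence if and only if $\sigma(N)=o(\sqrt N)$.
\item For $m\geq1$, the moments $\hnu_{k,m}$ converge to $\nu_m$ for every $\sigma$-random sequence if and only if $\sigma(N)=o(N^{1/\max(m,2)})$. In particular, all moments do so if and only if $\sigma(N)=N^{o(1)}$.
\item Let $m=1$ or $m\geq3$, and let $\sigma(N)=cN^{1/p}$ with $c>0$ computable. Then the supremum of $\limsup_k|\hnu_{k,m}-\nu_m|$ over the $\sigma$-random sequences is $(2^{1-1/p}c)^{m/2}$.
\end{enumerate}
The same statements hold with $\sigma$-complex in place of $\sigma$-random.
\end{theorem}

\begin{proof}
The condition in Corollary \ref{consecutive} is here equivalent to $\sigma(N_k)=o(k^{2/p})$. Since $N_k\sim k^2/2$ and $\sigma$ is nondecreasing, this gives parts 1 and 2.

For part 3, note that $I(x)\geq x^2/2$ and $I(x)\sim x^2/2$ as $x\to0$. The first fact gives
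\[ \Lambda_{k,m}^2\leq2\sigma(N_k)k^{-2/p}\to2^{1-1/p}c . \]
If $m=1$ and $0<z^2<\sqrt2\,c$, put $h_j=z/\sqrt i$ for $j\in B_i$ and $i\geq i_0$, and $h_j=0$ elsewhere. Block $B_i$ contributes $z^2/2+o(1)$ to $\sum_j I(h_j)$, while $\sigma(N_{i-1})\sim ci/\sqrt2$. So $h$ is admissible for large $i_0$, and $\|Ah\|_{k,1}\to|z|$.

If $m\geq3$ and $k$ is large, let $h$ equal a constant $x>0$ on $B_k$, where $kI(x)=\sigma(N_{k-1})$, and let $h$ vanish elsewhere. This drift is admissible, and $x\to0$ as $k\to\infty$. Hence $\|Ah\|_{k,m}^2=kx^2k^{-2/m}\sim2\sigma(N_k)k^{-2/m}$.

In both cases $\Lambda_m^2=2^{1-1/p}c$. For $m\geq3$ we also have $\Lambda_0^2\leq\limsup_k2\sigma(N_k)/k=0$. Theorem \ref{error} now applies.
\end{proof}

\medskip
\underline{Overlapping blocks}: The two questions of \cite{VM} concern random sequences, for which only the overlap condition is needed.

\begin{corollary}\label{schnorr}
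For every sampling scheme satisfying $(\mathrm O_m)$, all Schnorr random sequences satisfy $(\mathrm P_m)$. In particular, if all weights equal $1$ and $R_k=O(k/(\ln k)^\epsilon)$ for some $\epsilon>0$, then they satisfy $(\mathrm P_m)$ for every $m$ and every choice of $f$.
\end{corollary}

\begin{proof}
Let $k(N)$ be the least $k$ with $\ell N_k\geq N$, and put $\sigma(N)=\ln\ln(e+W_{k(N)})$. This is a computable order, so Schnorr random sequences are $\sigma$-random. For $g\in\cG_\sigma$ we have $\|Ag\|_{k,m}^2\leq L_{k,m}^2\ln\ln(e+W_k)\to0$. Apply Theorem \ref{main}. The last assertion follows from \eqref{Lbound}.
\end{proof}

Overlap lowers the tolerated deficiency. Consider the sliding windows $B_i=\{i+1,\ldots,i+\lceil i^\alpha\rceil\}$ with a rational $\alpha\in(0,1)$. For $m\leq2$ and a computable order $\sigma$, the property $(\mathrm P_m)$ is $\sigma$-stable exactly when $\sigma(N)=o(N^{1-\alpha})$. Indeed, $R_k\leq\lceil k^\alpha\rceil$ and $N_k\leq2k$, so \eqref{Lbound} gives both $(\mathrm O_m)$ and sufficiency. Conversely, suppose that $\sigma(\ell n)\geq\epsilon n^{1-\alpha}$ for infinitely many $n$, with $0<\epsilon\leq 1$. For such $n$, the drift equal to $(\epsilon n^{-\alpha}/3)^{1/2}$ on $(n,4n]$ and zero elsewhere lies in $\cG_\sigma$. It has $(Ag)_i\geq\sqrt{\epsilon/3}$ for $n\leq i\leq2n$, so (d) fails.

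\medskip
\underline{The role of the overlap condition}: For $m=0$, Theorem \ref{main} and Corollary \ref{schnorr} become false if $L_{k,0}^2\ln\ln W_k$ is only assumed to be bounded. Take $\ell=1$, $f(a)=2a-1$ and $B_1=\{1\}$. At stage $n\geq1$, that is, for $2^n\leq i<2^{n+1}$, let $B_i$ cycle through $\lceil\log_2(n+1)\rceil$ new disjoint blocks of length $n$. Then $R_k=O(k/\ln\ln k)$, so $L_{k,0}^2\ln\ln k$ is bounded. Condition (c) holds for any computable order with $\sigma(N_k)=o(\ln\ln k)$.

However, with probability at least $1/(2n+2)$ all samples of stage $n$ are nonnegative. These events are independent, so almost surely infinitely many of them occur. Each one reduces the proportion of negative samples by at least half. Hence $(\mathrm P_0)$ fails almost surely, and in particular for some MLR sequence.

We have not determined the exact worst-case errors of the distribution function and of the second moment at the critical rate $\sigma(N)=c\sqrt N$ in Theorem \ref{triangular}.

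\section{The almost sure central limit theorem}\label{sec:asclt}

Take $B_i=\{1,\ldots,i\}$ and $w_i=1/i$, so that $N_k=k$ and $W_k\sim\ln k$. For this scheme, $(\mathrm P_0)$ is the ASCLT
\[ \frac1{\ln k}\sum_{i\leq k}\frac1i\,\mathbf 1\Big\{\frac{r_1+\dots+r_i}{\sqrt i}\leq t\Big\}\to\Phi(t)\qquad(t\in\R), \]
and $(\mathrm P_m)$ is the corresponding statement for moments.

\begin{theorem}\label{asclt}
Let $\sigma$ be a computable order. For every choice of $f$, the property $(\mathrm P_m)$ of this scheme is $\sigma$-stable if and only if $\sigma(N)=o((\ln N)^{2/p})$. In particular, the ASCLT is $\sigma$-stable if and only if $\sigma(N)=o(\ln N)$.

If $\ell=1$, $f(a)=2a-1$ and $\sigma(N)=c\ln(N+1)$ with $c>0$ computable, then the supremum of $\limsup_k|\hnu_{k,1}|$ over the $\sigma$-random sequences, or over the $\sigma$-complex ones, is $\sqrt{8c}$.
\end{theorem}

\begin{proof}
Hardy's inequality gives
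\[ \sum_{i\leq k}\frac{(Ah)_i^2}{i}=\sum_{i\leq k}\Big(\frac{h_1+\dots+h_i}{i}\Big)^2\leq4\sum_{j\leq k}h_j^2 . \]
By \eqref{Lbound}, $L_{k,m}^2\leq(4/W_k)^{2/p}$, so $(\mathrm O_m)$ holds. Every $g\in\cG_\sigma$ satisfies $\|Ag\|_{k,m}^2\leq(4/W_k)^{2/p}\sigma(\ell k)$. Sufficiency follows from Theorem \ref{main}.

Conversely, if $\sigma(N)$ is not $o((\ln N)^{2/p})$, there is $\epsilon\in(0,1]$ with $\sigma(\ell n)\geq\epsilon(\ln n)^{2/p}$ for infinitely many $n$. Fix a large such $n$. The two drifts below vanish outside the stated ranges, and both lie in $\cG_\sigma$.

If $m\leq1$, put $g_j=\sqrt{\epsilon/j}$ for $n<j\leq n^2$. Then $(Ag)_i\geq\sqrt\epsilon/2$ for $2n\leq i\leq n^2$. These indices carry a proportion $\frac12+o(1)$ of the weight $W_{n^2}$, so $\|Ag\|_{n^2,m}\geq\sqrt\epsilon/4-o(1)$.

If $m\geq2$, put $g_j=\sqrt{\epsilon/n}\,(\ln n)^{1/m}$ for $n<j\leq2n$. Then $(Ag)_i\geq\sqrt{\epsilon/3}\,(\ln n)^{1/m}$ for $2n<i\leq3n$, so
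\[ \|Ag\|_{3n,m}^m\geq\Big(\frac\epsilon3\Big)^{m/2}\frac{\ln n}{3W_{3n}} . \]
In either case, condition (d) of Theorem \ref{main} fails.

For the last assertion, $I(x)\geq x^2/2$ gives $\Lambda_{k,1}^2\leq8\sigma(k)/W_k\to8c$. If $0<z<\sqrt{8c}$, put $h_j=z/(2\sqrt j)$ for $j>j_0$ and $h_j=0$ otherwise. Since $I(h_j)\sim z^2/(8j)$, this drift is admissible for large $j_0$, and $(Ah)_i\to z$. Hence $\Lambda_1=\sqrt{8c}$, and Theorem \ref{error} completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, \textit{Concentration Inequalities}, Oxford University Press, 2013.

\bibitem{Brosamler} G. A. Brosamler, An almost everywhere central limit theorem, \textit{Math. Proc. Cambridge Philos. Soc.} 104 (1988), 561--574.

\bibitem{DH} R. G. Downey and D. R. Hirschfeldt, \textit{Algorithmic Randomness and Complexity}, Springer, 2010.

\bibitem{DS} L. E. Dubins and L. J. Savage, A Tchebycheff-like inequality for stochastic processes, \textit{Proc. Natl. Acad. Sci. USA} 53 (1965), 274--275.

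\bibitem{Heck} M. K. Heck, The principle of large deviations for the almost everywhere central limit theorem, \textit{Stochastic Process. Appl.} 76 (1998), 61--75.

\bibitem{LV} M. Li and P. Vit\'anyi, \textit{An Introduction to Kolmogorov Complexity and Its Applications}, 3rd ed., Springer, 2008.

\bibitem{MS} P. March and T. Sepp\"al\"ainen, Large deviations from the almost everywhere central limit theorem, \textit{J. Theoret. Probab.} 10 (1997), 935--965.

\bibitem{Marton} K. Marton, Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration, \textit{Ann. Probab.} 24 (1996), 857--866.

\bibitem{MP} P. M\"orters and Y. Peres, \textit{Brownian Motion}, Cambridge University Press, 2010.

\bibitem{Reimann} J. Reimann, Effectively closed sets of measures and randomness, \textit{Ann. Pure Appl. Logic} 156 (2008), 170--182; arXiv:0804.2656.

\bibitem{Schatte} P. Schatte, On strong versions of the central limit theorem, \textit{Math. Nachr.} 137 (1988), 249--256.

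\bibitem{Schnorr} C. P. Schnorr, \textit{Zuf\"alligkeit und Wahrscheinlichkeit}, Lecture Notes in Mathematics 218, Springer, 1971.

\bibitem{Tadaki} K. Tadaki, An effectivization of the law of large numbers for algorithmically random sequences and its absolute speed limit of convergence, arXiv:2212.13562.

\bibitem{Villani} C. Villani, \textit{Optimal Transport: Old and New}, Springer, 2009.

\bibitem{Vovk87} V. G. Vovk, The law of the iterated logarithm for random Kolmogorov, or chaotic, sequences, \textit{Theory Probab. Appl.} 32 (1987), 413--425.

\bibitem{Vovk09} V. Vovk, Merging of opinions in game-theoretic probability, arXiv:0705.0372.

\bibitem{VM} A. Vuerinckx and Y. Moreau, Central limit theorems for Martin-L\"of random numbers, arXiv:2003.14025.

\bibitem{Vyugin} V. V. V'yugin, On stability property of probability laws with respect to small violations of algorithmic randomness, arXiv:1409.3865.

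\end{thebibliography}

\end{document}
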